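# Structure Decomposition for Structured Prediction: An Iterated-Logarithm Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure regularization trains a predictor on small pieces of each sample and then decodes whole samples. It was proposed for arbitrary graphs, but its analysis does not say how much accuracy the cutting destroys. We answer this question for hidden Markov fields with noisy, informative inputs, assuming neither correlation decay nor stationarity. Consider the graphs that can be cut, for every $r$, into pieces of size $r$ at cost $K(r)/\sqrt r$ per tag, where $K$ is nondecreasing. Training on pieces can approach the Bayes risk uniformly over these graphs if and only if $\liminf K(r)/\sqrt{\ln\ln r}=0$. The same condition characterizes the optimality of local decoding and the stability of whole-graph decoding. Under it, structure regularization of a well-specified, bounded CRF of bounded degree approaches the Bayes Hamming risk, even from a single large training sample.

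## 1 Introduction

Structured predictors label many interacting positions at once, and they are often trained on only part of the interactions. Sun [1] proposed *structure regularization*: cut each training sample at random into $\alpha$ mini-samples, fit the weights on those, and use the weights on uncut test samples. The method is presented as applicable to graphs of any shape. A later variant also simplifies the structure during decoding [2].

The analysis in [1] bounds the gap between test risk and empirical risk by a term of order $n^2/(\alpha\sqrt m)$, for $m$ samples of $n$ tags. However, this empirical risk is measured on the *uncut* samples. The algorithm does not minimize it, and no bound on it is given. So it remains to ask when decomposition preserves accuracy.

Counting cut edges does not settle the question. Cutting a small fraction of bounded interactions barely changes the log-likelihood per tag, but near a phase transition it can change a constant fraction of the predictions.

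We show that the answer has a sharp threshold, for the following intuitive reason. The boundary of a piece with $r$ tags carries about $K\sqrt r$ units of information. The evidence inside the piece fluctuates on the scale $\sqrt r$, so it overrides the boundary with probability about $e^{-CK^2}$. Below size $s$ there are about $\ln s$ scales on which this can happen. The balance is at $K\approx\sqrt{\ln\ln s}$.

Piecewise and decomposed training were studied in [3, 4]. Generalization from one example was proved in [5], assuming weak dependence and stable inference. The closest result on locality is by El Alaoui and Montanari [6]; see also [7]. They consider independent labels with edge observations on amenable graphs. If an $\varepsilon$ fraction of the labels is revealed, local estimates are asymptotically optimal for *almost every* $\varepsilon$. Our bounds are nonasymptotic and hold at *every* admissible noise level, and this uniformity is what produces the threshold. Rebeschini and van Handel [8] showed that conditioning on observations can create long-range dependence, and obtained positive results for monotone fields.

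Several of our tools are borrowed. Comparing a boundary with bulk fluctuations is the Imry–Ma argument, made rigorous in [9]. Multiscale versions with iterated-logarithm rates for lattice systems with independent disorder appear in [10, 11]. Our Lemma 5 is a form of the area theorem of coding theory [12]. Our stability bound is in the spirit of Marton's inequality [13], and the analysis of training uses composite likelihood [14].

There are two contributions.

- For decomposition in general, we find the exact growth of the cutting cost at which local decoding, training on pieces, and stability all break down. The impossibility result covers every learner that uses only the laws of small pieces, with any decoder.
- For the method of [1], we bound the excess Hamming risk of whole-graph decoding. The bound needs no mixing condition, is independent of the feature dimension, and depends on the amount of data only through the number of training tags.

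## 2 Structure Decomposition

We give the model and the threshold first, followed by the quantitative bounds. All proofs are collected in Section 3.

### 2.1 Settings

Let $G=(V,E)$ have $n$ vertices. A *hidden field* on $G$ is a law $P$ of inputs $x$ and tags $y\in\{1,\dots,q\}^V$ of the following form. The probability of $y$ is proportional to a product of nonnegative functions on cliques of $G$. Given $y$, the inputs $x_v$ are independent with laws $W_v(\cdot\mid y_v)$ on a standard Borel space. We assume for every $v$:

- **Noise.** Some probability measure $\nu_v$ satisfies $W_v(\cdot\mid a)\ge\kappa\nu_v$ for all tags $a$.
- **Observability.** $\|\pi W_v-\pi'W_v\|_1\ge\theta\|\pi-\pi'\|_1$ for all distributions $\pi,\pi'$ on tags.

For two tags, these are quantitative ways of saying that the two emission laws are neither mutually singular nor equal. The clique functions are unrestricted, so hard constraints are allowed.

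Fix $q\ge2$ and $\kappa,\theta\in(0,1/50]$. Positive constants $c,C$ may depend on these and may change between occurrences.

The risk of a predictor $f$ is
$$R(f)=\frac1n\sum_vP\big(f_v(x)\ne y_v\big),$$
and $R^*$ is its minimum over all predictors. Write $P_v=P(y_v=\cdot\mid x)$. If $f_v$ picks a most likely tag under an estimate $Q_v(x)$ of $P_v$, then
$$R(f)-R^*\le\frac1n\sum_v\mathbb E\|Q_v-P_v\|_1.\tag{1}$$

### 2.2 The Price of Decomposition

**Definition (Decomposition cost).** An *$r$-decomposition* consists of a separator $S\subseteq V$ and a partition of $V\setminus S$ into blocks of at most $r$ vertices, with no edges between blocks. Let $\partial\Lambda\subseteq S$ be the set of neighbors of a block $\Lambda$. The cost is
$$\frac1n\Big(|S|+\sum_\Lambda|\partial\Lambda|\Big),$$
and $\beta_G(r)\in[0,1]$ is the minimum cost.

Chains have $\beta_G(r)=O(1/r)$. Planar graphs have $\beta_G(r)=O(1/\sqrt r)$, because they can be divided into $O(n/r)$ regions, each with at most $r$ vertices and $O(\sqrt r)$ boundary vertices [15].

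**Definition (Three prices).** All suprema over $P$ range over hidden fields on $G$.

- $\mathrm{Dec}(G,s)=\sup_P\inf_f\,(R(f)-R^*)$, where each $f_v$ reads a fixed set of at most $s$ inputs.
- $\mathrm{Train}(G,s)=\inf_{\mathcal A}\sup_P\,(\mathbb ER(\mathcal A(P))-R^*)$. The learner $\mathcal A$ receives only the exact laws of $(x_T,y_T)$ for $|T|\le s$. It may be randomized, and its predictor may read the whole input.
- $\mathrm{Stab}(G,\delta)$ is the supremum of $\frac1n\sum_v\mathbb E\|Q_v-P_v\|_1$ over $P$ and all conditional laws $Q(y\mid x)$, with marginals $Q_v$, such that
$$\mathbb E_x\,\mathrm{KL}\big(Q(\cdot\mid x)\,\|\,P(\cdot\mid x)\big)\le\delta n.$$

The second price covers the infinite-data limit of every method that minimizes a sum of losses, each depending on at most $s$ sites. The best local predictor is determined by local laws, so
$$\mathrm{Train}(G,s+1)\le\mathrm{Dec}(G,s).\tag{2}$$

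**Theorem 1 (Decomposition vs. graph structure).** *Let $K:\mathbb N\to[1,\infty)$ be nondecreasing. Let $\mathcal G_K$ be the class of graphs with $\beta_G(r)\le K(r)/\sqrt r$ for all $r$. The following are equivalent.*

1. $\sup_{G\in\mathcal G_K}\mathrm{Dec}(G,s)\to0$ *as* $s\to\infty$.
2. $\sup_{G\in\mathcal G_K}\mathrm{Train}(G,s)\to0$ *as* $s\to\infty$.
3. $\sup_{G\in\mathcal G_K}\mathrm{Stab}(G,\delta)\to0$ *as* $\delta\to0$.
4. $\displaystyle\liminf_{r\to\infty}K(r)/\sqrt{\ln\ln r}=0$.

Chains, trees and planar graphs lie on the favorable side. On the other hand, a cost that tends to zero, even as fast as $r^{-0.49}$, is not enough.

### 2.3 Stability and Its Limits

For $s\ge16$, put
$$K_G(s)=\max\Big\{1,\ \max_{r\le s}\sqrt r\,\beta_G(r)\Big\},\qquad
\Gamma_G(s)=\min\Big\{\frac{K_G(s)}{\sqrt{\ln\ln s}},\ \big(\sqrt s\,\beta_G(s)\big)^{1/2}\Big\}.$$

**Theorem 2 (Stability vs. decomposition cost).** *For every graph $G$, every $s\ge16$ and every $\delta\ge0$,*
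$$\mathrm{Dec}(G,s)\le C\sqrt{\Gamma_G(s)},\qquad
\mathrm{Stab}(G,\delta)\le C\big(\sqrt{\Gamma_G(s)}+\sqrt{s\delta}\big).$$

Pinsker's inequality alone gives $\sqrt{2n\delta}$ for the second quantity. Theorem 2 replaces the size of the graph by the size of a piece.

**Theorem 3 (Failure at the threshold).** *For every $\eta\in(0,1]$ and $s\ge16$, there is a graph $G$ whose components have at most $Cs^3$ vertices, such that*
$$\beta_G(r)\le\eta\sqrt{\frac{\ln\ln(r+16)}r}\quad\text{for all }r,$$
*while $\mathrm{Train}(G,s)\ge c\eta$ and $\mathrm{Stab}(G,C/s)\ge c\eta$.*

For constant $K$, let $\gamma=\min\{1,K/\sqrt{\ln\ln s}\}$. Taking $\eta=c\gamma$ shows that the worst value of $\mathrm{Dec}(G,s)$ over $\mathcal G_K$ lies between $c\gamma$ and $C\sqrt\gamma$. A doubly logarithmic rate is therefore unavoidable on this class.

### 2.4 Generalization Risk of Structure Regularization

Let $G$ have maximum degree at most $\Delta$, and consider the conditional random field (CRF)
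$$p_w(y\mid x)\propto\exp\langle w,\Phi(x,y)\rangle,\qquad
\Phi(x,y)=\sum_{e\in V\cup E}\phi_e(x,y_e)\in\mathbb R^d.$$
Assume that $\|\phi_e\|_2\le1$ and that $\phi_e$ reads only inputs within distance $\rho$ of $e$. Assume also that $P$ is a hidden field with $P(y\mid x)=p_{w^*}(y\mid x)$ and $\|w^*\|_2\le B$. No smallness of $B$ is required, so hidden Ising and Potts models at any fixed positive temperature are included.

Let $F$ be a random set of cut edges, independent of the data, with $\mathbb E|F|\le\zeta n$. Deleting the factors in $F$ gives a model $p_w^F$, which is the product of the mini-sample CRFs. Given $m$ independent samples $(x^i,y^i)$ from $P$, put $N=mn$. The structure-regularized estimator of [1], with its objective averaged over the cuts, is
$$\hat w=\arg\min_w\ \frac1N\sum_{i=1}^m\mathbb E_F\big[-\ln p_w^F(y^i\mid x^i)\big]+\frac\lambda2\|w\|_2^2.\tag{3}$$
The predictor $\hat f$ picks each tag from its marginal under the *uncut* model $p_{\hat w}$.

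**Theorem 4 (Bayes risk vs. structure regularization).** *Suppose $\zeta+\beta_G(\lceil\sqrt N\rceil)+N^{-1/6}\le\lambda\le1$. Then for every $r\ge16$,*
$$\mathbb ER(\hat f)-R^*\le C\big(\sqrt{\Gamma_G(r)}+\sqrt r\,\lambda^{1/4}\big),$$
*where $C$ depends only on $q,\kappa,\theta,\Delta,\rho,B$.*

Mini-samples of size at most $s$ can be obtained with $\zeta\le\Delta\beta_G(s)$. Take such cuts and the smallest permitted $\lambda$. Under condition 4 of Theorem 1, the excess risk then tends to zero uniformly as $s,N\to\infty$, even if $m=1$.

For planar graphs the bound is $O((\ln\ln\min\{s,N\})^{-1/4})$. For chains cut into $\alpha$ pieces it is $O((\alpha/n+N^{-1/6})^{1/20})$, so every $\alpha=o(n)$ is safe. We have not optimized these exponents.

## 3 Proofs

We use Pinsker's inequality, $\|\mu-\mu'\|_1^2\le2\,\mathrm{KL}(\mu\|\mu')$. We also use McDiarmid's inequality [16]: if a function of $k$ independent variables changes by at most $a$ when one variable changes, then it deviates from its mean by $t$ with probability at most $2e^{-2t^2/(ka^2)}$.

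### 3.1 Two Lemmas

Let $\mathbf 1_{y_v}$ be the indicator vector of $y_v$, and define
$$\ell_v(Z)=\mathbb E\big\|\mathbf 1_{y_v}-\mathbb E[\mathbf 1_{y_v}\mid Z]\big\|_2^2\in[0,1].$$
Adding information lowers $\ell_v$ by exactly the mean squared change in the posterior.

Let $x^t$ be obtained by replacing each $x_v$, independently with probability $1-e^{-t}$, by a fresh draw from $\nu_v$.

**Lemma 5 (Side information vs. noise).** *Let $(U,y_\Lambda)$ have any law, with $U$ finite-valued. Given $(U,y_\Lambda)$, let the inputs $x_v$ be emitted independently from $W_v(\cdot\mid y_v)$. For $0<T\le1$,*
$$\sum_{v\in\Lambda}\ell_v(x_{\Lambda\setminus v})\le\sum_{v\in\Lambda}\ell_v(x^T_{\Lambda\setminus v},U)+\frac{CH(U)}T,$$
*where $H(U)$ is the entropy of $U$.*

*Proof.* Let $I(t)=I(U;x^t_\Lambda)$. We obtain $x^{t+h}$ from $x^t$ by keeping each coordinate with probability $e^{-h}$ and redrawing the rest. Revealing which coordinates were kept can only increase the information. Hence, uniformly in $t$,
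$$I(t+h)\le I(t)-h\sum_vI(U;x_v^t\mid x^t_{\Lambda\setminus v})+O(h^2).$$

Let $\pi$ and $\pi'$ be the posteriors of $y_v$ given $x^t_{\Lambda\setminus v}$, with and without $U$. The corresponding conditional laws of $x_v^t$ differ by $e^{-t}(\pi-\pi')W_v$. For $t\le T$, Pinsker's inequality and observability give
$$I(U;x_v^t\mid x^t_{\Lambda\setminus v})\ge\frac{\theta^2}{2e^2}\,\mathbb E\|\pi-\pi'\|_2^2
=\frac{\theta^2}{2e^2}\big[\ell_v(x^t_{\Lambda\setminus v})-\ell_v(x^t_{\Lambda\setminus v},U)\big].$$
Both losses are nondecreasing in $t$, so the bracket is at least $\ell_v(x_{\Lambda\setminus v})-\ell_v(x^T_{\Lambda\setminus v},U)$.

Sum over a partition of $[0,T]$ with mesh tending to zero, and use $I(0)-I(T)\le H(U)$. ∎

We also need to compare the two noise levels. Given $y$, the law of $x_v^T$ has density $e^{-T}+(1-e^{-T})\,d\nu_v/dW_v(\cdot\mid y_v)$ with respect to the law of $x_v$. By the noise assumption, its second moment is at most $1+T^2/\kappa$. The density $D$ for any $k$ inputs therefore satisfies
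$$\mathbb ED=1,\qquad\mathbb ED^2\le e^{kT^2/\kappa}.\tag{4}$$

**Lemma 6 (The separator tags add little).** *Take an optimal $s$-decomposition with separator $S$, where $s\ge16$. Let $M$ be any law whose density with respect to $P$ is a function of $y_S$. For $v$ in a block $\Lambda$, put*
$$\bar P_v=P(y_v=\cdot\mid x,y_S),\qquad g_v=M(y_v=\cdot\mid x_\Lambda).$$
*Then*
$$\frac1n\sum_{v\notin S}\mathbb E_M\|\bar P_v-g_v\|_1\le C\sqrt{\Gamma_G(s)}.$$

*Proof.* We work under $M$. It has the same emissions as $P$, and the same conditional laws given the tags on any superset of $S$. Throughout, $\Lambda$ denotes the block containing $v$. We first show that
$$\frac1n\sum_{v\notin S}\big[\ell_v(x_{\Lambda\setminus v})-\ell_v(x_{V\setminus v},y_S)\big]\le C\,\Gamma_G(s).\tag{5}$$

*Choosing a scale.* Consider the first term in the definition of $\Gamma_G$, and write $K=K_G(s)$. We may assume that $s$ is large, since the left side of (5) is at most 1. Put $J=\lfloor\sqrt{\ln s}\rfloor$ and $s_j=J^j\le s$ for $0\le j\le J$.

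Fix an optimal $s_i$-decomposition for each $i$. Let $S_j$ be the union of $S$ and their separators for $i\ge j$. Then $S_0\supseteq\dots\supseteq S_J\supseteq S$, and a geometric sum gives
$$|S_j|+\sum_\Lambda|\partial\Lambda|\le CKn/\sqrt{s_j}.\tag{6}$$

Define
$$\pi_v^j=M(y_v=\cdot\mid x_{V\setminus v},y_{S_j}),\qquad
e_j=\frac1n\sum_{v\notin S}\ell_v(x_{V\setminus v},y_{S_j}).$$
Since $0\le e_0\le\dots\le e_J\le1$, some $j\ge1$ satisfies
$$\frac1n\sum_{v\notin S}\mathbb E\|\pi_v^j-\pi_v^{j-1}\|_2^2=e_j-e_{j-1}\le\frac1J.\tag{7}$$

Fix this $j$, and let $U_\Lambda$ be the tags on $\partial\Lambda\cup(S_j\cap\Lambda)$. By the Markov property, $\pi_v^j$ depends only on $U_\Lambda$ and on the inputs, other than $x_v$, in the component of $v$ in $G-S_j$. This component lies in $\Lambda$ and has at most $s_j$ vertices. We take it to be empty if $v\in S_j$. Likewise, $\pi_v^{j-1}$ depends on tags and on at most $s_{j-1}$ of those same inputs.

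*Adding noise.* Set $T^2=\kappa\ln J/(2s_j)\le1$. We bound $\ell_v(x^T_{\Lambda\setminus v},U_\Lambda)$ by evaluating the function $\pi_v^j$ on the noisier inputs. Pointwise,
$$\|\mathbf 1_{y_v}-\pi_v^j\|_2^2\le\|\mathbf 1_{y_v}-\pi_v^{j-1}\|_2^2+3\|\pi_v^j-\pi_v^{j-1}\|_2.$$

For the first term, (4) with $k\le s_j/J$ gives $\mathbb E(D-1)^2\le(\ln J)/J$. Its expectation thus rises by at most $2\sqrt{(\ln J)/J}$ when the noise is added.

For the second term, (4) with $k\le s_j$ gives $\mathbb ED^2\le\sqrt J$. By Cauchy–Schwarz and (7), its average over $v$ under the added noise is at most $3J^{1/4}J^{-1/2}$. Consequently,
$$\frac1n\sum_{v\notin S}\ell_v(x^T_{\Lambda\setminus v},U_\Lambda)\le e_{j-1}+CJ^{-1/4}.$$

Apply Lemma 5 in each block, and bound $\sum_\Lambda H(U_\Lambda)$ using (6). This yields
$$\frac1n\sum_{v\notin S}\ell_v(x_{\Lambda\setminus v})
\le e_{j-1}+CJ^{-1/4}+\frac{CK}{T\sqrt{s_j}}
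\le e_{j-1}+\frac{CK}{\sqrt{\ln\ln s}}.$$
Since $S_{j-1}\supseteq S$, this proves (5) with the first term of $\Gamma_G$.

*The second term of $\Gamma_G$.* Write $\beta=\beta_G(s)$. The cases $\beta=0$ and $\beta\sqrt s>1$ are immediate. Otherwise apply Lemma 5 with $U=y_{\partial\Lambda}$ and $T^2=\beta/\sqrt s$. Since $sT^2\le1$, (4) shows that the noise raises each loss by at most $CT\sqrt s$. The left side of (5) is then at most $C(T\sqrt s+\beta/T)\le C(\beta\sqrt s)^{1/2}$. This completes (5).

*Restoring $x_v$.* Let $\pi=M(y_v=\cdot\mid x_{V\setminus v},y_S)$ and $\pi'=M(y_v=\cdot\mid x_{\Lambda\setminus v})$. The summand in (5) is $\mathbb E\|\pi-\pi'\|_2^2$. The vectors $\bar P_v$ and $g_v$ are the Bayes updates of $\pi$ and $\pi'$ by $x_v$.

Given $(x_{V\setminus v},y_S)$, the input $x_v$ has law $\pi W_v$. Inserting the joint law $\pi'(a)W_v(dx_v\mid a)$ and using the triangle inequality gives
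$$\int\|\bar P_v-g_v\|_1\,d(\pi W_v)\le\|\pi-\pi'\|_1+\|\pi W_v-\pi'W_v\|_1\le2\sqrt q\,\|\pi-\pi'\|_2.$$
The lemma follows from (5) and Cauchy–Schwarz. ∎

### 3.2 Proofs of the Theorems

**Proof of Theorem 2**

Take an optimal $s$-decomposition. The vertices of $S$ contribute at most $2\beta_G(s)\le2\sqrt{\Gamma_G(s)}$ to either price, so we consider only $v\notin S$.

Since $P_v=\mathbb E_P[\bar P_v\mid x]$ and $g_v$ is a function of $x$,
$$\mathbb E_P\|P_v-g_v\|_1\le\mathbb E_P\|\bar P_v-g_v\|_1.\tag{8}$$
Lemma 6 with $M=P$, together with (1), gives the bound on $\mathrm{Dec}$.

For stability, let $P'(dx,y)=P(dx)Q(y\mid x)$, so that $\mathrm{KL}(P'\|P)\le\delta n$. Let $P''$ draw $y_S$ from $P'$ and all remaining variables from $P(\cdot\mid y_S)$. Apply Lemma 6 to $M=(P+P'')/2$. The *same* functions $g_v$ then satisfy its bound, up to a factor of two, under both $P$ and $P''$.

Define
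$$a_\Lambda=\mathbb E_{P'}\mathrm{KL}\big(P'(y_\Lambda\mid x,y_S)\,\|\,P(y_\Lambda\mid x,y_S)\big),$$
$$b_\Lambda=\mathbb E_{P'}\mathrm{KL}\big(P'(x_\Lambda\mid y_S)\,\|\,P(x_\Lambda\mid y_S)\big).$$
Under $P$, the blocks are independent under either conditioning. The chain rule and superadditivity of relative entropy against a product law give $\sum a_\Lambda\le\delta n$ and $\sum b_\Lambda\le\delta n$.

The quantity $\|\bar P_v-g_v\|_1\in[0,2]$ depends only on $(x_\Lambda,y_S)$. Jensen's inequality and two applications of Pinsker's inequality give
$$\mathbb E\|Q_v-g_v\|_1\le\sqrt{2a_\Lambda}+\mathbb E_{P'}\|\bar P_v-g_v\|_1
\le\sqrt{2a_\Lambda}+\sqrt{2b_\Lambda}+\mathbb E_{P''}\|\bar P_v-g_v\|_1.$$
Because $|\Lambda|\le s$, each square root averages to at most $\sqrt{2s\delta}$ over $v$. Adding (8) finishes the proof. ∎

**Proof of Theorem 3**

We build a linear code that stays just short of decodable at every scale except the last. Until $\tau$ is fixed below, constants are independent of $\tau$.

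*Construction.* For a large constant $\tau$, put
$$a_j=\big\lceil\tau2^{j/2}\sqrt{\ln(j+8)}\big\rceil,\qquad\mu_j=a_j/10.$$
Then $1.4\le\mu_j/\mu_{j-1}\le1.5$.

Take a complete binary tree of height $J$, with leaves at level 0. A node $u$ at level $j$ carries a vector $h_u\in\mathbb F_2^{a_j}$, and each bit is a vertex of $G$. For each internal node $u$ with children $u',u''$, the bits of these three nodes form a clique. A subtree of height $j$ has between $\tau2^j$ and $C\tau2^j$ bits.

The leaf bits are independent and uniform. At an internal node,
$$h_u=A_u(h_{u'},h_{u''})$$
for a binary matrix $A_u$, except that at the root we also add a fixed vector $b$. Each bit at level $j$ is shown with probability $\sigma_j$ and is otherwise erased. We set $\sigma_0=0.9$ and $\sigma_J=0.5$, and choose the other $\sigma_j$ in $[0.02,0.06]$.

For fixed matrices this is a hidden field $P^b$. If $q>2$, the extra tags have probability zero and use the same erasure channel. For now, draw all matrices independently and uniformly.

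Let $Z_u$ be the space of assignments to the subtree of $u$ that satisfy its homogeneous equations and vanish on its shown bits. Given the inputs in that subtree, its tags are uniform on a coset of $Z_u$. Call a bit *free* in a space if it is not identically zero there. A free bit has a uniform posterior, and any other bit is determined.

Let $k_u$ be the dimension of the projection of $Z_u$ onto $h_u$. For internal $u$, let $Y_u$ be the projection of $Z_{u'}\oplus Z_{u''}$ onto $(h_{u'},h_{u''})$, and let $o_u$ be the number of shown bits of $h_u$.

*Tuning the noise.* Call an event at level $j$ *likely* if it fails with probability at most $\varepsilon_j=C(j+8)^{-c\tau}$. Note that $\sum_j\varepsilon_j\to0$ as $\tau\to\infty$.

Each bit contributes one independent variable, consisting of its matrix row, if any, and whether it is shown. This variable governs at most two linear equations, so changing it alters $k_u$ by at most 2. Since $\mu_j^2/(\tau2^j)\ge c\tau\ln(j+8)$, McDiarmid's inequality shows that
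$$|k_u-\mathbb Ek_u|\le\mu_j/100\quad\text{and}\quad|o_u-10\sigma_j\mu_j|\le\mu_j/100$$
are likely.

We arrange inductively that $\mathbb Ek_u=\mu_j$ at every level $j<J$. This holds at level 0. If it holds at level $j-1$, then at level $j$ it is likely that
$$1.3\mu_j\le\dim Y_u\le1.5\mu_j.\tag{9}$$

A uniform binary $a\times k$ matrix fails to have full rank with probability at most $2^{-|a-k|}$. So for $\sigma_j\le0.06$, it is likely that $A_u$ is injective on $Y_u$ and that its shown rows are independent on $Y_u$. In that case $k_u=\dim Y_u-o_u$. Hence
$$\mathbb Ek_u=2\mu_{j-1}-10\sigma_j\mu_j+O(\varepsilon_j\mu_j).$$
For large $\tau$, this exceeds $\mu_j$ at $\sigma_j=0.02$ and is below $\mu_j$ at $\sigma_j=0.06$. The expectation is continuous in $\sigma_j$, so a suitable value exists.

*With the root, leaves are decoded.* Fix a leaf bit $v$. At the root it is likely that $o_u\ge4.9\mu_J$, and so, by (9), that the shown rows are injective on $Y_u$. Every element of $Z_{\rm root}$ then vanishes on the children of the root.

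If such an element vanishes on $h_u$ and $A_u$ is injective on $Y_u$, it also vanishes on the children of $u$. Descending to $v$, we find that $v$ is determined with probability $1-O(\sum\varepsilon_j)$.

*Without the root, they are not.* With probability $0.1$, the bit $v$ is erased and hence free at its leaf. It ceases to be free at an ancestor $u$ only if, on $Z_{u'}\oplus Z_{u''}$, the functional $z\mapsto z_v$ equals a nonempty sum of shown rows of $A_u$.

Each such sum is a uniform functional on $Y_u$, so the conditional probability of this event is at most $2^{o_u-\dim Y_u}$. Below the root, it is likely that the exponent is at most $-0.69\mu_j$. Thus $v$ is free given all non-root inputs with probability at least $0.1-O(\sum\varepsilon_j)$.

Let $E_v$ be the event that $v$ is free without the root and determined with it. Fix $\tau$ so large that $\Pr(E_v)\ge0.09$ and that (9) fails at the root with probability at most $0.01$.

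*Small pieces hide $b$.* Call the matrices *good* if no nonempty sum of at most $s$ root bits, with $b=0$, equals a sum of at most $s$ non-root bits as a function of the leaves. The latter sum may be empty. For good matrices, the root bits in any set of at most $s$ vertices are uniform and independent of the other bits in the set. So the laws of $(x_T,y_T)$ for $|T|\le s$ do not depend on $b$.

The possible values of the root's children form a space containing $Y_{\rm root}$. Its dimension is at least $\mu_J$ with probability at least $0.99$. A union bound shows that the matrices fail to be good with probability at most
$$0.01+(n+1)^{2s}2^{-\mu_J}.$$
This is at most $0.02$ when $J$ is the least integer with $2^J\ge Cs^3$, for a large enough $C$. We can therefore fix good matrices for which $\Pr(E_v)$ averages at least $0.07$ over the leaf bits.

*Training.* The learner's output has the same law for all $b$. Draw $b$ uniformly. The root inputs are then independent of all non-root variables. At a leaf bit $v$, the learner's error is therefore at least half the probability that $v$ is free without the root. The Bayes error for each $P^b$ is half the probability that $v$ is free with the root.

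The average excess at $v$ is thus at least $\frac12\Pr(E_v)$, and the excess at every other vertex is nonnegative. Leaf bits are a constant fraction of $V$, so $\mathrm{Train}(G,s)\ge c$.

*Stability.* Let $P$ be the uniform mixture of the $P^b$. It is a hidden field whose root bits are independent of the rest. Let $Q(\cdot\mid x)$ be $P(\cdot\mid x)$ conditioned on a most probable value of $A_{\rm root}(h_{u'},h_{u''})$, where $u',u''$ are the children of the root.

The divergence is at most $a_J\ln2\le Cn/s$. On $E_v$, the marginal $P_v$ is uniform on two tags and $Q_v$ is a point mass. Hence $\mathrm{Stab}(G,C/s)\ge c$.

*Decomposition cost.* For $1\le j\le J$, take all bits at levels at least $j$ as the separator. The bits strictly below each level-$j$ node form one block, whose boundary is that node. Blocks have size at most $C2^j$, and the cost is at most
$$\frac2n\sum_{i=j}^J2^{J-i}a_i\le C2^{-j/2}\sqrt{\ln(j+8)}.$$
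Choose the largest $j$ allowed by $r$, using $\beta_G\le1$ for small $r$ and $\beta_G=0$ for $r\ge n$. This gives $\beta_G(r)\le C_1\sqrt{\ln\ln(r+16)/r}$ for all $r$, with a constant $C_1\ge1$.

Finally, add isolated vertices to multiply $n$ by $\lceil C_1/\eta\rceil$. They form blocks at no cost. The cost and both lower bounds are divided by this factor, as required. ∎

**Proof of Theorem 1**

On $\mathcal G_K$ we have $\Gamma_G(s)\le K(s)/\sqrt{\ln\ln s}$. Under condition 4, this is arbitrarily small for suitable $s$. Since $\mathrm{Dec}$ is nonincreasing in $s$, Theorem 2 and (2) give conditions 1–3.

If condition 4 fails, then $K(r)\ge\eta\sqrt{\ln\ln(r+16)}$ for some $\eta\in(0,1]$ and all $r$. The graphs of Theorem 3 then belong to $\mathcal G_K$. Conditions 2 and 3 fail, and condition 1 fails by (2). ∎

**Proof of Theorem 4**

*Removing the effect of the cuts.* Let $S=S(F)$ consist of the endpoints of $F$ and the separator of an optimal $\lceil\sqrt N\rceil$-decomposition. Then $\mathbb E|S|\le2\lambda n$. Define
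$$\mathcal L(w)=\frac1N\sum_i\mathbb E_F\big[-\ln p_w(y^i_{V\setminus S}\mid y^i_S,x^i)\big].$$

The models $p_w^F$ and $p_w$ have the same conditional law given $y_S$. So the data term of (3) equals
$$\mathcal L(w)+\frac1N\sum_i\mathbb E_F\big[-\ln p_w^F(y_S^i\mid x^i)\big].$$
The second part is nonnegative. At $w^*$ it is at most $C\lambda$, since every single-tag conditional probability is at least $q^{-1}e^{-2(\Delta+1)B}$. Comparing $\hat w$ with $w^*$ gives
$$\mathcal L(\hat w)-\mathcal L(w^*)+\tfrac\lambda2\|\hat w\|^2\le C\lambda.\tag{10}$$

Let $\xi=\nabla\mathcal L(w^*)$. For fixed $F$, given the inputs and separator tags, the gradient contributions of the blocks are independent and centered. Each has norm at most $C|\Lambda|/N$. Jensen's inequality over $F$ gives $\mathbb E\|\xi\|^2\le CN^{-1/2}\le C\lambda^3$. Thus the event $\mathcal E=\{\|\xi\|\le\lambda\}$ has probability at least $1-C\lambda$.

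Put $u=\hat w-w^*$. The Bregman identity for exponential families reads
$$\mathcal B:=\mathcal L(\hat w)-\mathcal L(w^*)-\langle\xi,u\rangle
=\frac1N\sum_i\mathbb E_F\,\mathrm{KL}\big(p_{w^*}(\cdot\mid y_S^i,x^i)\,\|\,p_{\hat w}(\cdot\mid y_S^i,x^i)\big).$$
On $\mathcal E$, (10) gives $\mathcal B+\frac\lambda2\|\hat w\|^2\le C\lambda+\lambda\|u\|$. Hence $\|\hat w\|\le C$ and $\mathcal B\le C\lambda$.

*Local errors on the training inputs.* Let $\psi$ be the change in $\Phi$ when $y_v$ moves from one tag to another while its neighbors have a given labeling. Let $H_v(x)$ be the sum of $\psi\psi^\top$ over all such pairs of tags and labelings. This matrix has Frobenius norm at most $C$. It depends only on inputs in the ball $O_v$ of radius $\rho+1$ around $v$. Put
$$H(x)=\frac1n\sum_vH_v(x),\qquad\hat H=\frac1m\sum_iH(x^i).$$

Consider the vertices that are neither in $S$ nor adjacent to it, and split them into $\Delta+1$ independent sets. For any one of these sets, condition on all tags outside it. By the chain rule, each divergence in $\mathcal B$ is at least the sum of the expected single-tag conditional divergences over the set.

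Every labeling of the neighbors of such a vertex $v$ has probability at least $c$. On $\mathcal E$ both models have bounded logits, so each single-tag divergence is at least $c$ times the sum of squared errors in logit differences. Thus $v$ contributes at least $c\,u^\top H_v(x^i)u$.

Average over the independent sets. At most $(\Delta+1)|S|$ vertices were omitted, and each has $u^\top H_vu\le C$. Therefore
$$u^\top\hat Hu\le C\lambda\quad\text{on }\mathcal E.\tag{11}$$

*Passing to a new input.* Split $V$ into a bounded number of classes so that, within a class, the balls $O_v$ are disjoint and nonadjacent. For one class and one sample, condition on the tags outside its balls. The matrices $H_v(x)$ in that class become independent.

Each labeling of $O_v$ has conditional probability at least $c$. Indeed, this holds under $p_{w^*}$ given the inputs and all other tags, and it survives averaging. The conditional law of $x_{O_v}$ therefore dominates $c$ times its unconditional law. So the conditional mean of $H_v$ is at least $c\,\mathbb EH_v$ in the semidefinite order.

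Sum over samples and classes, and bound the centered terms in each class by their variances. We obtain
$$\hat H\succeq c\,\mathbb EH+Z,\qquad\mathbb E\|Z\|_{\rm F}\le CN^{-1/2}\le C\lambda.$$
With (11), this gives $u^\top(\mathbb EH)u\le C(\lambda+\|Z\|_{\rm F})$ on $\mathcal E$.

*Whole-graph decoding.* Changing $y_v$ alters $\langle u,\Phi(x,y)\rangle$ by at most $\sqrt{u^\top H_v(x)u}$. Hence
$$\mathrm{KL}\big(p_{\hat w}(\cdot\mid x)\,\|\,p_{w^*}(\cdot\mid x)\big)
\le\max_y\langle u,\Phi\rangle-\min_y\langle u,\Phi\rangle
\le n\sqrt{u^\top H(x)u}.$$
On $\mathcal E$, Theorem 2 applies to $Q=p_{\hat w}$ with $\delta=C(\lambda+\|Z\|_{\rm F})^{1/2}$. By (1),
$$R(\hat f)-R^*\le C\big(\sqrt{\Gamma_G(r)}+\sqrt r\,(\lambda+\|Z\|_{\rm F})^{1/4}\big).$$
Take expectations, apply Jensen's inequality, and add $\Pr(\mathcal E^c)\le C\lambda$. ∎

## 4 Conclusions

For hidden Markov fields, the critical cost of decomposition is $\sqrt{\ln\ln r/r}$ per tag. Below it, pieces suffice for both training and decoding, and whole-graph marginals tolerate small model errors per tag. At this cost, all three properties can fail.

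The results have some limits. The threshold concerns classes defined by their cutting cost, rather than individual graphs. The lower bound uses hard constraints on large cliques. Large cliques are necessary for the training price, since exact clique marginals determine the field. We have not shown that the other two thresholds remain sharp at bounded degree. The upper and lower rates differ by a square root. Finally, Theorem 4 shows that cutting asymptotically loses no accuracy; it does not show that cutting improves on uncut training.
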